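# A Short Proof of Consistency of Stochastic Gradient Algorithms for ARMAX Models with Disturbances

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of Ding and Chen's theorem that the residual based stochastic gradient algorithm for ARMAX models is strongly consistent. The assumptions are martingale difference noise (after centering) with bounded conditional variance, a strictly positive real noise polynomial $D(z)$, strong persistent excitation, and step sizes with a divergent sum. The proof consists of one supermartingale and a one-line induction. It avoids a growth condition on the information vector that the original proof uses without assuming it. The argument also covers the innovation based algorithm when $D(z)-1/2$ is strictly positive real. As a by-product, under the same noise and positive real conditions, we weaken the excitation requirement.**

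Keywords: Identification, stochastic gradient, strong consistency, persistent excitation, supermartingales.

## I. INTRODUCTION

Stochastic gradient (SG) and related algorithms for ARMAX models are usually analyzed by adding a sum, made nonnegative by a positive real condition, to a quadratic function of the parameter error [1]–[3]. Ding and Chen [4] used this method to obtain consistency under persistent excitation, with time-varying noise variance and no higher moments. Their proof is worth revisiting for the following reason:

> Much of its length goes into intermediate estimates that the conclusion does not need. Some of these require the ratio $r(t)/r(t-1)$ of successive step sizes to be bounded, which does not follow from the hypotheses.

That proof has five stages:

1. a martingale argument, based on a positive real inequality quoted from [3];
2. a summability estimate for multi-step parameter differences;
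3. a summability estimate for the innovation errors;
4. a second expansion of the error norm and a second martingale argument, to show that the norm converges;
5. a double-sum estimate over a window of future data.

We keep the first stage, including a proof of the positive real inequality, and remove stages 2–4. They are unnecessary because the series inside the first supermartingale converges absolutely, so the error norm must converge too. We replace stage 5 by the single inequality (12). It tests the present error against *past* information vectors, whose squared norms are automatically at most $r(t)$. The only probabilistic result quoted for the main theorem is the convergence of nonnegative supermartingales.

The error equation and the energy identity below are classical [1]–[4]. Comparing estimates and information vectors at different times, and identifying the limit of a convergent error norm, are familiar from self-tuning control [5], [6]. Our contribution is the shorter route from these ingredients to the full theorem. Among other related work, [7] and [8] treat multi-innovation algorithms. Chen and Guo [9] reduce consistency to the decay of a matrix product, which must then be estimated separately; see Yao and Zhang [10] for recent estimates.

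Section II states the model and the assumptions. Section III contains the entire proof of the main theorem. Section IV treats the innovation based algorithm and a weaker excitation condition. Section V gives an example with unbounded $r(t)/r(t-1)$, and Section VI concludes.

## II. THE PROBLEM FORMULATION

As in [4], the noise mean and the constant disturbance are absorbed into one constant $f$, so that the input $u(t)$ and the output $y(t)$ satisfy

$$A(z)y(t)=z^{-d}B(z)u(t)+D(z)v(t)+f. \tag{1}$$

Here $z^{-1}$ is the backward shift, $d$ is the delay, and

$$A(z)=1+\sum_{i=1}^{n_a}a_iz^{-i},\qquad B(z)=\sum_{i=0}^{n_b}b_iz^{-i},\qquad D(z)=1+\sum_{i=1}^{n_d}d_iz^{-i}.$$

With

$$\begin{aligned}
\theta&=[a_1,\dots,a_{n_a},b_0,\dots,b_{n_b},d_1,\dots,d_{n_d},f]^{\rm T},\\
\varphi_s(t)&=[-y(t-1),\dots,-y(t-n_a),u(t-d),\dots,u(t-d-n_b)]^{\rm T},\\
\varphi_0(t)&=[\varphi_s^{\rm T}(t),v(t-1),\dots,v(t-n_d),1]^{\rm T},
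\end{aligned}$$

the model becomes

$$y(t)=\varphi_0^{\rm T}(t)\theta+v(t),\qquad t\ge1. \tag{2}$$

The noise is adapted to a filtration $\{\mathscr F_t\}$. The initial data are arbitrary and $\mathscr F_0$-measurable. The input $u(t-d)$ is $\mathscr F_{t-1}$-measurable, which includes the deterministic case. The noise conditions of [4] are

$$\begin{aligned}
&(A1)\quad \mathrm E[v(t)\mid\mathscr F_{t-1}]=0\ \text{ a.s.},\\
&(A2)\quad \mathrm E[v^2(t)\mid\mathscr F_{t-1}]\le\sigma_v^2<\infty\ \text{ a.s.},\\
&(A3)\quad \limsup_{t\to\infty}\frac1t\sum_{i=1}^tv^2(i)\le\sigma_v^2\ \text{ a.s.}
\end{aligned}$$

We shall not need (A3). The strong persistent excitation condition concerns the information vector $\varphi(t)$ used by the algorithm. It asks that, for some $c>0$ and some integer $N\ge1$,

$$(A4)\quad \frac1N\sum_{i=0}^{N-1}\varphi(t-i)\varphi^{\rm T}(t-i)\ge cI\ \text{ a.s., for all } t\ge N.$$

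The norm is Euclidean, and $\ell^2$ is the space of square summable sequences. The only property of a strictly positive real (SPR) polynomial $G$ that we use is $\operatorname{Re}G(e^{j\omega})>0$ for all real $\omega$.

We use Doob's theorem [11] in this form: *if $X(t)$ is finite, nonnegative and adapted, and $\mathrm E[X(t)\mid\mathscr F_{t-1}]\le X(t-1)$, then $X(t)$ converges a.s. to a finite limit.* Integrability of $X(0)$ is unnecessary, since one may restrict to the events $\{X(0)\le k\}$. Every conditional expectation computed below is that of a quadratic polynomial in $v(t)$ with $\mathscr F_{t-1}$-measurable coefficients, so it is well defined by (A2).

## III. THE RESIDUAL BASED SG ALGORITHM

The algorithm is

$$\hat\theta(t)=\hat\theta(t-1)+\frac{\varphi(t)}{r(t)}e(t),\qquad e(t)=y(t)-\varphi^{\rm T}(t)\hat\theta(t-1), \tag{3}$$

$$r(t)=r(t-1)+\|\varphi(t)\|^2,\qquad r(0)=1, \tag{4}$$

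$$\varphi(t)=[\varphi_s^{\rm T}(t),\hat v(t-1),\dots,\hat v(t-n_d),1]^{\rm T}, \tag{5}$$

$$\hat v(t)=y(t)-\varphi^{\rm T}(t)\hat\theta(t). \tag{6}$$

Write $\tilde\theta(t)=\hat\theta(t)-\theta$ and $\Delta(t)=\hat\theta(t)-\hat\theta(t-1)$. The quantities $\varphi(t)$, $r(t)$ and $e(t)-v(t)$ are $\mathscr F_{t-1}$-measurable.

We begin with a form of the standard positive real inequality (cf. [3, Appendix C]).

**Lemma 1:** Let $G(z)$ be a real SPR polynomial in $z^{-1}$ of degree at most $n$. Let $x(i)$, $i>-n$, be real, and put $g(i)=G(z)x(i)$. There are $\rho>0$ and $K\ge0$, depending only on $G$ and the values $x(i)$ with $i\le0$, such that whenever $1\ge w(1)\ge w(2)\ge\dots\ge0$,

$$K+\sum_{i=1}^tw(i)x(i)g(i)\ \ge\ \rho\sum_{i=1}^tw(i)[x^2(i)+g^2(i)],\qquad t\ge1. \tag{7}$$

**Proof** Choose $\rho>0$ with $\operatorname{Re}G\ge\rho(1+|G|^2)$ on the unit circle. Put $x(i)=0$ for $i\le-n$, and let $p=xg-\rho(x^2+g^2)$. Replacing $x$ by zero after time $t$ leaves $p(i)$ unchanged for $i\le t$ and makes it nonpositive for $i>t$. Parseval's identity therefore gives

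$$P(t):=\sum_{i\le t}p(i)\ge\frac1{2\pi}\int_{-\pi}^{\pi}\big[\operatorname{Re}G-\rho(1+|G|^2)\big]\Big|\sum_{i\le t}x(i)e^{-ji\omega}\Big|^2d\omega\ge0.$$

Set $K=P(0)$ and $w(0)=1$. Summation by parts gives

$$K+\sum_{i=1}^tw(i)p(i)=\sum_{i=0}^{t-1}[w(i)-w(i+1)]P(i)+w(t)P(t)\ge0.\qquad\square$$

**Theorem 1** ([4, Theorem 1], without (A3))**:** Apply (3)–(6) to the system (2). Suppose that (A1), (A2) and (A4) hold, that $\sum_{t\ge1}1/r(t)=\infty$ a.s., and that $D(z)$ is SPR. Then $\hat\theta(t)\to\theta$ a.s.

**Proof** *Step 1: A supermartingale.* Let $\xi(t)=\hat v(t)-v(t)$ and $\eta(t)=-\varphi^{\rm T}(t)\tilde\theta(t)$. By (2) and (6), $\xi(t)=[\varphi_0(t)-\varphi(t)]^{\rm T}\theta+\eta(t)$, that is,

$$D(z)\xi(t)=\eta(t). \tag{8}$$

Also $\hat v(t)=e(t)r(t-1)/r(t)$, so $\Delta(t)=\varphi(t)\hat v(t)/r(t-1)$. Hence

$$\|\tilde\theta(t)\|^2-\|\tilde\theta(t-1)\|^2+\|\Delta(t)\|^2=2\tilde\theta^{\rm T}(t)\Delta(t)=-\frac{2\eta(t)[\xi(t)+v(t)]}{r(t-1)}. \tag{9}$$

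By (3), $\eta(t)+\|\varphi(t)\|^2v(t)/r(t)$ is $\mathscr F_{t-1}$-measurable. Thus (A1) and (A2) give

$$\mathrm E\Big[-\frac{2\eta(t)v(t)}{r(t-1)}\,\Big|\,\mathscr F_{t-1}\Big]\le\frac{2\sigma_v^2\|\varphi(t)\|^2}{r(t-1)r(t)}=\frac{2\sigma_v^2}{r(t-1)}-\frac{2\sigma_v^2}{r(t)}.$$

Together with (9), this says that

$$M(t)=\|\tilde\theta(t)\|^2+\frac{2\sigma_v^2}{r(t)}+\sum_{i=1}^t\Big[\|\Delta(i)\|^2+\frac{2\xi(i)\eta(i)}{r(i-1)}\Big] \tag{10}$$

satisfies $\mathrm E[M(t)\mid\mathscr F_{t-1}]\le M(t-1)$.

*Step 2: The error norm converges.* Apply Lemma 1 to (8) with $w(i)=1/r(i-1)$. Then $K$ is $\mathscr F_0$-measurable and $M(t)+2K\ge0$, so $M(t)$ converges a.s. From now on we argue on a sample path. Since $M(t)$ is bounded, (7) and (10) give

$$\sum_{t=1}^\infty\Big[\|\Delta(t)\|^2+\frac{\xi^2(t)+\eta^2(t)}{r(t-1)}\Big]<\infty. \tag{11}$$

As $2|\xi\eta|\le\xi^2+\eta^2$, the series in (10) converges absolutely. The decreasing term $2\sigma_v^2/r(t)$ also converges. Therefore so does the remaining term, $\|\tilde\theta(t)\|^2$.

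*Step 3: The limit is zero.* For $t>i\ge0$, put $h_i(t)=|\varphi^{\rm T}(t-i)\tilde\theta(t)|/\sqrt{r(t)}$. Since $r(t-1)\le r(t)$ and $\|\varphi(t-i)\|^2\le r(t)$,

$$h_i(t)\le h_{i-1}(t-1)+\|\Delta(t)\|,\qquad i\ge1. \tag{12}$$

By (11), $h_0$ and $\|\Delta\|$ belong to $\ell^2$. By induction, so does every $h_i$. Now (A4) gives

$$Nc\sum_{t\ge N}\frac{\|\tilde\theta(t)\|^2}{r(t)}\le\sum_{i=0}^{N-1}\sum_{t\ge N}h_i^2(t)<\infty.$$

Since $\sum1/r(t)=\infty$, the limit of $\|\tilde\theta(t)\|^2$ is zero. $\square$

Steps 1 and 2 use neither (A4) nor the divergence of $\sum1/r(t)$. They therefore also recover the statement in [4] that the error is a.s. bounded without excitation.

## IV. THE INNOVATION BASED SG ALGORITHM

This algorithm consists of (3) and (4), with

$$\varphi(t)=[\varphi_s^{\rm T}(t),e(t-1),\dots,e(t-n_d),1]^{\rm T}. \tag{13}$$

**Theorem 2** ([4, Theorem 2], without (A3))**:** Apply (3), (4) and (13) to the system (2). Suppose that (A1), (A2) and (A4) hold, that $\sum_{t\ge1}1/r(t)=\infty$ a.s., and that $D(z)-1/2$ is SPR. Then $\hat\theta(t)\to\theta$ a.s.

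**Proof** Now let $\xi(t)=e(t)-v(t)$ and $\eta(t)=-\varphi^{\rm T}(t)\tilde\theta(t-1)$. Both are $\mathscr F_{t-1}$-measurable, and (8) holds as before. By (3), (A1) and (A2),

$$\|\tilde\theta(t)\|^2-\|\tilde\theta(t-1)\|^2=-\frac{2\eta(t)[\xi(t)+v(t)]}{r(t)}+\|\Delta(t)\|^2,$$

$$\mathrm E[\|\Delta(t)\|^2\mid\mathscr F_{t-1}]\le\frac{\xi^2(t)}{r(t)}+\frac{\sigma_v^2}{r(t-1)}-\frac{\sigma_v^2}{r(t)}.$$

Choose $\varepsilon>0$ so that $G(z)=D(z)-(1+\varepsilon)/2$ is SPR, and let $g=G(z)\xi=\eta-(1+\varepsilon)\xi/2$. Then

$$\|\tilde\theta(t)\|^2+\frac{(1+\varepsilon)\sigma_v^2}{r(t)}+\sum_{i=1}^t\Big[\varepsilon\|\Delta(i)\|^2+\frac{2\xi(i)g(i)}{r(i)}\Big]$$

satisfies the supermartingale inequality. Step 2, with $w(i)=1/r(i)$, shows that $\|\tilde\theta(t)\|$ converges and that $\|\Delta\|$, $\xi/\sqrt r$ and $g/\sqrt r$ belong to $\ell^2$. Hence so do $\eta/\sqrt r$ and $h_0\le|\eta|/\sqrt r+\|\Delta\|$. Step 3 now applies unchanged. $\square$

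Since excitation enters only in Step 3, that step can be exchanged for another. The following extension is not needed for Theorems 1 and 2. Put $R(t)=\sum_{i=1}^t\varphi(i)\varphi^{\rm T}(i)$ and consider the condition

$$(A5)\quad \sum_{t=1}^\infty\lambda_{\min}(R(t))\Big[\frac1{r(t)}-\frac1{r(t+1)}\Big]=\infty\ \text{ a.s.}$$

It follows from (A4) and $\sum1/r(t)=\infty$. Indeed, these give $\lambda_{\min}(R(t))\ge Nc\lfloor t/N\rfloor$ and $r(t)\to\infty$, so the series is at least $Nc\sum_{k\ge1}1/r(kN)=\infty$.

**Theorem 3:** Suppose that (A1), (A2) and (A5) hold for the system (2). Then $\hat\theta(t)\to\theta$ a.s. for the residual based algorithm if $D(z)$ is SPR, and for the innovation based algorithm if $D(z)-1/2$ is SPR.

**Proof** We use a quadratic form built from the excitation, as is done in constructing strict Lyapunov functions [12]. Let

$$U(t)=\frac{\tilde\theta^{\rm T}(t)R(t)\tilde\theta(t)}{r(t)},\qquad q(t)=\varphi^{\rm T}(t)\tilde\theta(t-1),\qquad\zeta(t)=e(t)-v(t).$$

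For either algorithm, $-q$ and $\zeta$ differ from $\eta$ and $\xi$, respectively, by at most $|\varphi^{\rm T}\Delta|\le\sqrt r\,\|\Delta\|$. Step 2 therefore gives $\sum(q^2+\zeta^2)/r<\infty$ a.s.

In what follows, omitted time arguments equal $t$. Since $R(i)\le r(i)I$ for every $i$, the Cauchy–Schwarz inequality for the form $R(t-1)$ gives

$$|\tilde\theta^{\rm T}(t-1)R\varphi|\le|\tilde\theta^{\rm T}(t-1)R(t-1)\varphi|+|q|\,\|\varphi\|^2\le r\big[\sqrt{U(t-1)}\,\|\varphi\|+|q|\big].$$

Expanding $\tilde\theta(t)=\tilde\theta(t-1)+\varphi(\zeta+v)/r$, we obtain

$$\begin{aligned}
r\,\mathrm E[U\mid\mathscr F_{t-1}]&\le r(t-1)U(t-1)+q^2+2|\zeta|\big[\sqrt{U(t-1)}\,\|\varphi\|+|q|\big]+\zeta^2+\frac{\sigma_v^2\|\varphi\|^2}{r}\\
&\le\Big[r-\frac{\|\varphi\|^2}2\Big]U(t-1)+2q^2+4\zeta^2+\frac{\sigma_v^2\|\varphi\|^2}{r}.
\end{aligned}$$

The Robbins–Siegmund theorem [13] implies the following: if $U\ge0$ is adapted, $\beta(t),\gamma(t)\ge0$ are $\mathscr F_{t-1}$-measurable, $\mathrm E[U(t)\mid\mathscr F_{t-1}]\le U(t-1)-\gamma(t)+\beta(t)$, and $\sum\beta<\infty$ a.s., then $\sum\gamma<\infty$ a.s.

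Since $\sum\|\varphi\|^2/r^2\le1$, this applies with $\gamma=\|\varphi\|^2U(t-1)/(2r)$. It yields

$$\sum_{t=1}^\infty\lambda_{\min}(R(t))\Big[\frac1{r(t)}-\frac1{r(t+1)}\Big]\|\tilde\theta(t)\|^2<\infty\ \text{ a.s.}$$

The norm converges by Step 2, and (A5) forces its limit to be zero. $\square$

Suppose that $r(t)\to\infty$, that $r(t+1)=O(r(t))$, and that the condition number of $R(t)$ is $O((\log r(t))^\alpha)$. Chen and Guo [14] conjectured that $\alpha\le1$ is enough excitation for consistency. Yao and Zhang [10, Theorem 6] proved that the product of the matrices $I-\varphi(t)\varphi^{\rm T}(t)/r(t)$ tends to zero for $\alpha<1$, and left $\alpha=1$ open.

For $\alpha=1$, the identity $\operatorname{tr}R(t)=r(t)-1$ shows that $\lambda_{\min}(R(t))$ is eventually at least a positive multiple of $r(t)/\log r(t)$. The terms in (A5) then dominate a positive multiple of $\int_{r(t)}^{r(t+1)}ds/(s\log s)$, so (A5) holds. Thus Theorem 3 covers $\alpha=1$ under its noise and SPR assumptions. Its proof also applies with $v=0$, $D=1$ and any deterministic sequence $\varphi(t)$, which shows that the matrix product tends to zero for $\alpha=1$ as well.

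## V. EXAMPLE

The proof in [4] uses $r(t+1)=O(r(t))$ in its window estimate, and also to derive

$$\sum_{t=1}^\infty\frac{[e(t)-v(t)]^2}{r(t-1)}<\infty\ \text{ a.s.} \tag{14}$$

We show that both statements can fail under the hypotheses of the theorem. Consider

$$y(t)=b_0u(t)+f+v(t),\qquad\varphi(t)=[u(t),1]^{\rm T},$$

where $\hat\theta(0)$ is deterministic and the $v(t)$ are independent fair signs. Then $D(z)=1$ and (A1)–(A3) hold. Let $u(t)=0$ for odd $t$ and $u(t)=1$ for even $t$, except at the even times $t_k$ defined recursively by

$$t_1=4,\qquad u(t_k)=r^2(t_k-1),\qquad t_{k+1}=t_k+2r(t_k).$$

Over two consecutive times, the sum of $\varphi\varphi^{\rm T}$ has determinant $u^2$ and trace $u^2+2$ for some $u\ge1$. Its smallest eigenvalue is at least $u^2/(u^2+2)\ge1/3$, so (A4) holds with $N=2$ and $c=1/6$.

For $t_k\le t<t_{k+1}$ we have $r(t)\le5r(t_k)$. Each such interval therefore contributes at least $2/5$ to $\sum1/r(t)$, and Theorem 1 gives $\hat\theta(t)\to\theta$ a.s.

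However, $r(t_k)/r(t_k-1)\to\infty$. Moreover,

$$v(t_k)-e(t_k)=\varphi^{\rm T}(t_k)\tilde\theta(t_k-1)$$

is an affine function of the signs, in which $v(t_k-2)$ has coefficient at least $u(t_k)/r(t_k-2)\ge r(t_k-1)$. Hence, for every $k$, the term $t=t_k$ of (14) is at least 1 with probability at least $1/2$. By Fatou's lemma, the series (14) diverges with probability at least $1/2$.

## VI. CONCLUSIONS

The main theorem of [4] follows from the supermartingale (10) and the inequality (12), with no use of (A3) and no bound on $r(t)/r(t-1)$. A small change in the supermartingale treats the innovation based algorithm when $D(z)-1/2$ is SPR, and a different last step gives consistency under (A5). Unbounded noise variances and algorithms with a forgetting factor have not been considered here.
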